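# A Gradient Correction That Improves Least Squares under Every Convex Loss in In-Context Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** One step of gradient descent and least squares have been compared through the first two moments of their generalization error, and neither is better on all tasks. This work asks whether a single learner can improve on least squares under every convex loss at once, for every task and noise level. We consider Gaussian random design with $n$ inputs, $m$ outputs and $N$ examples. For $N\ge 3n+3$, such a learner exists if and only if $m=1$ and $n\ge4$. It is an explicit combination of least squares and the gradient step, and it works for every $N\ge n+1$. Least squares is then distributed as this learner plus conditionally centered noise. The construction extends to non-Gaussian designs with a known density. With two or more outputs, each output can be improved separately in this sense, but the outputs cannot be improved jointly.

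## 1. Introduction

A linear attention layer can perform a step of gradient descent on the examples in its prompt [17], and on Gaussian data no single such layer does better [10]. Duraisamy [6] computed the first two moments of the generalization error of this step, and of least squares, at finite sample size. For a scalar output and a unit step from weights $W_0$ on a task with weights $W_1$, the mean excess errors are

$$\frac{(n+1)\|W_1-W_0\|^2+n\sigma^2}{N}\quad\text{(gradient step)},\qquad \frac{n\sigma^2}{N-n-1}\quad\text{(least squares)}.$$

The gradient step wins on nearby or noisy tasks, and least squares wins elsewhere. Each further moment requires a new comparison. We ask whether the two learners can be combined so that all such comparisons with least squares are won at once. The analysis in [6] begins with $m$ outputs and then sets $m=1$ to simplify the formulas. For our question, that choice changes the answer.

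The setting is that of [6]. The matrices $X\in\mathbb R^{n\times N}$ and $Z\in\mathbb R^{m\times N}$ have independent standard normal entries, and $N\ge n+1$. We observe $X$ and $Y=W_1X+\sigma Z$, with $W_1$ and $\sigma>0$ unknown. After subtracting $W_0X$ from $Y$, we may take $W_0=0$. Put $Q\triangleq XX^T$ and $S\triangleq Q^{-1}$. Least squares is $\hat W=YX^TS$, and the unit gradient step is $\hat W_{GD}=YX^T/N$.

An integrable estimator $\tilde W$ **convexly dominates** least squares if it is not almost surely equal to $\hat W$ and

$$\mathbb E\,L(\tilde W-W_1)\le \mathbb E\,L(\hat W-W_1)\quad\text{for all convex }L:\mathbb R^{m\times n}\to\mathbb R\text{ and all }W_1,\sigma. \tag{1.1}$$

Linear losses force such an estimator to be unbiased, which excludes ridge regression and James–Stein shrinkage [8]. With a fixed design, the Rao–Blackwell and Lehmann–Scheffé theorems exclude every other candidate [9]. Those theorems need completeness, which fails when the design is random with a known law. Brown [3], Shaffer [12] and Spiess [13] use randomness of the design to obtain improvements under squared error. Hwang [7] and Brown and Hwang [4] treat many losses at once, but only increasing functions of a fixed norm of the error. To our knowledge, (1.1) has not been studied for random design.

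The paper is organized as follows. Section 2 combines the gradient step and least squares into a direction along which every convex risk decreases. Section 3 gives an explicit step size for which (1.1) holds when $m=1$ and $n\ge4$, and extends the result to other designs. Section 4 proves impossibility for $n\le3$ and for $m\ge2$. Together these give the main result:

> **For $N\ge3n+3$, least squares is convexly dominated if and only if $m=1$ and $n\ge4$.**

Section 5 discusses related work. The Appendix collects the identities used in the proofs.

## 2. Expected Loss along a Gradient Correction

Let $m=1$, and write $w,\hat w,\hat w_{GD}$ for the transposes of $W_1,\hat W,\hat W_{GD}$. Put $e\triangleq\hat w-w$ and $R\triangleq\|Y-\hat WX\|^2$. Given $X$, we have $e\sim\mathcal N(0,\sigma^2S)$. Also $R\sim\sigma^2\chi^2_{N-n}$, independently of $(X,e)$. Define

$$\omega(b)\triangleq\frac{R}{R+\|b\|^2},\qquad A\triangleq Q-\big(\operatorname{Tr}Q-(n-1)N\big)I,$$

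and the correction

$$g\triangleq\omega(\hat w)A\hat w=\frac{R}{R+\|\hat w\|^2}\Big[N\hat w_{GD}-\big(\operatorname{Tr}Q-(n-1)N\big)\hat w\Big]. \tag{2.1}$$

Call a convex loss *regular* if it is smooth and its derivatives of each positive order are bounded. We write $\Delta$ for the Laplacian, $\varphi_\Sigma$ for the $\mathcal N(0,\Sigma)$ density, and $\|A\|$ for the operator norm. For a smooth function $f$, put

$$\mathcal Tf\triangleq(\Delta f)I-\nabla^2f .$$

**Theorem 2.1 (A Common Descent Direction).** *The correction satisfies $\mathbb E\,g=0$. For every regular convex $L$,*

$$\mathbb E[\nabla L(e)^Tg]\le-\frac{n-3}{N-1}\,\mathbb E\big[(\sigma^2+\|e\|^2)\,\omega(\hat w)\,\Delta L(e)\big].$$

*Proof.* Multiplying $Y$ by a positive constant multiplies $\hat w$ and $g$ by that constant, so we take $\sigma=1$. Since $\omega(b)\|b\|^2\le R$,

$$\|g\|\le\|A\|\sqrt{R\,\omega(\hat w)}\le\|A\|\sqrt R, \tag{2.2}$$

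and $g$ is integrable.

Condition on $R$ and put $\Phi(z)=\frac R2\log(R+\|w+z\|^2)$. Then $g=A\nabla\Phi(e)$. Let $p$ be the density of $e$, and let $\psi(z)=(1+\|z\|^2)p(z)/(N-1)$. Identity 2 of the Appendix states that

$$\mathbb E[A\,\varphi_S(z)]=\mathcal T\psi(z). \tag{2.3}$$

By Identity 1, $\psi$ decays like $\|z\|^{-(N-1)}$, and $N-1\ge n$. Identity 4 therefore applies and gives

$$\mathbb E[\nabla L(e)^Tg\mid R]=\int\nabla L^T(\mathcal T\psi)\nabla\Phi\,dz=-\int\psi\,\operatorname{Tr}\big[\nabla^2L\;\mathcal T\Phi\big]\,dz. \tag{2.4}$$

For linear $L$ the right side vanishes, so $\mathbb E\,g=0$. In general $\nabla^2L\succeq0$, and Identity 3 gives $\mathcal T\Phi(z)\succeq(n-3)\,\omega(w+z)I$. The trace in (2.4) is thus at least $(n-3)\,\omega(w+z)\Delta L(z)$. Averaging over $R$ completes the proof. ∎

For a unit vector $u$, the number $u^T(\mathcal T\Phi)u$ is the Laplacian of $\Phi$ in the $n-1$ directions orthogonal to $u$. The gain in each direction is therefore a Stein effect in the other directions. This is why $n-3$ replaces the familiar $n-2$.

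## 3. Bounds

Theorem 2.1 provides a useful step for each loss and task separately. We now show that one step size serves all of them, however sharply curved the loss may be.

**Theorem 3.1 (Domination under Every Convex Loss).** *Let $m=1$, $n\ge4$, $N\ge n+1$ and*

$$0<\eta\le\frac{n-3}{120\,N^6}.$$

*Then $\tilde w\triangleq\hat w+\eta g$ convexly dominates least squares. For regular convex $L$,*

$$\mathbb E\,L(\tilde w-w)\le\mathbb E\,L(\hat w-w)-\frac{\eta(n-3)\sigma^2}{2N}\,\mathbb E\big[\omega(\hat w)\,\Delta L(e)\big]. \tag{3.1}$$

*Note.* Strassen's theorem [15] states that two integrable random vectors are ordered as in (1.1) exactly when they admit a martingale coupling. For each $(w,\sigma)$ there are thus copies $\tilde w',\hat w'$ of the two estimators with $\mathbb E[\hat w'\mid\tilde w']=\tilde w'$.

Consider the test loss of [6], $\ell=(\sigma\hat z-\hat x^T(\tilde w-w))^2$, where $\hat z$ is fresh standard normal noise. Every increasing convex function of $\ell$ is convex in $\tilde w$. The theorem therefore applies at each fixed query $\hat x$, and hence under any independent query distribution. In particular:

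- The tail average $\inf_t\{t+\mathbb E(\ell-t)_+/\delta\}$, which bounds $\ell$ with probability at least $1-\delta$, is no larger than for least squares, for every $\delta\in(0,1)$.
- For $\hat x\ne0$ and $k\ge1$, the moment $\mathbb E[\ell^k]$ is strictly smaller whenever it is finite for least squares. Indeed, (3.1) with $L(z)=\sqrt{1+(\hat x^Tz)^2}$ shows that the two predictions have different laws, and strict Jensen applies in the coupling.

*Proof.* Take $\sigma=1$. A finite convex function is an increasing limit of maxima of finitely many affine functions. Each such maximum is a uniform limit of its mollifications, which are regular. Both estimators are integrable, by Identity 6 and (2.2). By monotone convergence it suffices to prove (3.1), which also shows that the estimators differ.

Let $D=L(e+\eta g)-L(e)-\eta\nabla L(e)^Tg$. By Theorem 2.1, it is enough to show that

$$\mathbb E\,D\le\frac{\eta(n-3)}{2N}\,\mathbb E[\omega(\hat w)\Delta L(e)]. \tag{3.2}$$

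**Smoothing the remainder.** Put $H=nN+\operatorname{Tr}[Q(I+ee^T)]$. The eigenvalues of $A$ lie between $(n-1)N-\operatorname{Tr}Q$ and $(n-1)N$, so $\|A\|\le H$. By Identity 1, $H-nN\sim\chi^2_{n(N+1)}$ independently of $e$.

Let $\xi\sim\mathcal N(0,I_n)$ be independent of the data. Then $e,H,R,\xi$ are mutually independent. Put $\rho=\sqrt2\,\eta H$. By (2.2), Identity 5(a) applies with $\tau=\rho^2R\,\omega(w+e)$. Rescaling its time variable gives

$$\mathbb E\,D\le\mathbb E\Big[\rho^2R\int_0^1\mathbf 1\{u\le\omega(w+e)\}\,\Delta L(e+h_u)\,du\Big],\qquad h_u\triangleq\rho\sqrt{Ru}\,\xi .$$

**Removing the shift.** Fix $H,R,\xi,u$, and substitute $z=e+h_u$ in the integral over $e$. The function $\sqrt{1+\|z\|^2}$ is $1$-Lipschitz and at least $1$. Identity 1 therefore gives

$$p(z-h_u)\le(1+\|h_u\|)^{N+1}p(z)\le(1+\rho\sqrt R\,\|\xi\|)^{N+1}p(z).$$

The function $\omega^{-1/2}$ is $R^{-1/2}$-Lipschitz. If $u\le\omega(w+z-h_u)$, it follows that

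$$\omega(w+z)^{-1/2}\le u^{-1/2}+\rho\sqrt u\,\|\xi\|\le u^{-1/2}(1+\rho\|\xi\|).$$

The indicator thus confines $u$ to an interval of length $(1+\rho\|\xi\|)^2\omega(w+z)$. Since $\Delta L\ge0$,

$$\mathbb E\,D\le\int\Delta L(z)\,p(z)\,\mathbb E[F(R)\,\omega(w+z)]\,dz,$$

where

$$F(r)\triangleq r\,\mathbb E\big[\rho^2(1+\rho\sqrt{1+r}\,\|\xi\|)^{N+3}\big].$$

Weighting the law of $R$ by $R$ gives $R'\sim\chi^2_{N-n+2}$. The function $F$ is increasing and $r\mapsto1/(r+\|b\|^2)$ is decreasing, so their covariance under $R'$ is nonpositive. Hence $\mathbb E[F(R)\omega(b)]\le\mathbb E F(R')\,\mathbb E\,\omega(b)$ for every $b$, and

$$\mathbb E\,D\le\mathbb E F(R')\;\mathbb E[\omega(\hat w)\Delta L(e)].$$

**Evaluating the constant.** Let $q=N+4$, and write $|\cdot|_q$ for the $L^q$ norm of a random variable. Identity 6 and $4\le n\le N-1$ give

$$|H|_{2q}\le2N^2+N+6\le3N^2,\qquad|1+R'|_q\le3N,\qquad\big|\|\xi\|^2\big|_q\le3N.$$

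Hölder's inequality, Minkowski's inequality and independence yield

$$\mathbb E F(R')\le|\rho^2R'|_q\,\Big(1+\big|\rho\sqrt{1+R'}\,\|\xi\|\big|_q\Big)^{N+3}\le54\,\eta^2N^5\,(1+13\eta N^3)^{N+3}.$$

For the stated $\eta$ we have $13\eta N^3(N+3)\le13(N+3)/(120N^2)<0.04$. Thus $\mathbb E F(R')\le60\eta^2N^5\le\eta(n-3)/(2N)$, which proves (3.2). ∎

Gaussian inputs give the closed form (2.1), but domination does not depend on them. The following result is proved in Section 6.2.

**Theorem 3.2 (General Designs).** *Let $m=1$, $n\ge4$ and $N\ge n+1$. Suppose the columns of $X$ are i.i.d., independent of $Z$, with a known density that is bounded away from zero on some nonempty open set. Assume $\mathbb E\sqrt{\operatorname{Tr}S}<\infty$, so that least squares is integrable. Then least squares is convexly dominated.*

## 4. Results for Few Inputs and for Several Outputs

**Theorem 4.1 (When Least Squares Cannot Be Improved).** *Suppose that $\tilde W$ satisfies (1.1) for all $W_1$ at one fixed value of $\sigma$. Then $\tilde W=\hat W$ almost surely in each of the following cases:*

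1. *$n\le3$ and $N\ge n+4$, for any $m$;*
2. *$m\ge2$ and $N\ge3n+3$, for any $n$.*

*Note.* The proof uses the law of $X$ only through one moment of $\operatorname{Tr}S$. It covers any design independent of $Z$ with $\mathbb E(\operatorname{Tr}S)^{9/4}<\infty$ in case 1, or $\mathbb E(\operatorname{Tr}S)^{n+7/4}<\infty$ in case 2. By Identity 6, these are the stated conditions on $N$. The condition $N\ge n+4$ is also the one under which [6] obtains a finite $\mathbb E[\ell^2]$ for least squares.

Both arguments adapt Blyth's method of integrating risks against widening weights [1]. For a fixed quadratic loss, that method succeeds in at most two dimensions [2, 8]. Here (1.1) lets us choose a different loss for each task.

*Proof.* Take $\sigma=1$. We study one row of $W_1$ in case 1 and two rows in case 2, and set the other rows to zero. Stack the rows under study into a vector $w$, and define $\hat w$, $\tilde w$ and $e=\hat w-w$ accordingly.

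Let $U$ consist of $X$, the least squares residuals, and the unused rows of $Y$. The data are equivalent to $(U,\hat w)$, and the law of $(U,e)$ does not depend on $w$. Given $U$, the rows of $e$ are independent $\mathcal N(0,S)$ vectors. For nonnegative or absolutely integrable $f$, Fubini's theorem gives

$$\int\mathbb E f(U,w,w+e)\,dw=\int\mathbb E f(U,b-e,b)\,db. \tag{4.1}$$

We will show that $\tilde w(U,b)=b$ almost everywhere. This suffices, because the rows were arbitrary and the laws of the data under different parameters have the same null sets.

**Few inputs.** Write $w=(a,w_\perp)$, $e=(e_1,e_\perp)$ and $b=(b_1,b_\perp)$, separating the first coordinate. Let $d(U,b)$ be the first coordinate of $\tilde w$. Define

$$h(t)=\int_0^t(1+|s|)^{-3/2}ds,\qquad L_a(t)=\int_a^t\big[h(2s-a)-h(a)\big]\,ds .$$

The function $L_a$ is strictly convex, with minimum $0$ at $a$. Since $\int h'=4$, we have $\int L_a(a+e_1)\,da=4e_1^2$, which has finite mean.

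Because $n-1\le2$, there are compactly supported Lipschitz functions $\chi_k:\mathbb R^{n-1}\to[0,1]$ that equal $1$ on the ball of radius $k$ and satisfy $\int\|\nabla\chi_k\|^2\to0$. For $n=3$, clip $2-\log\|w_\perp\|/\log k$ to $[0,1]$. For $n=2$, clip $2-|w_\perp|/k$. For $n=1$, take $\chi_k=1$.

Apply (1.1) at $w$ to the loss $z\mapsto L_a(a+z_1)$, and integrate against $\chi_k(w_\perp)^2dw$. Both integrals are finite. By (4.1) and the symmetry $e\mapsto-e$,

$$\int\mathbb E\big[G(d(U,b))-G(b_1)\big]\,db\le0, \tag{4.2}$$

where

$$G=\chi_+^2L_{b_1+e_1}+\chi_-^2L_{b_1-e_1},\qquad\chi_\pm=\chi_k(b_\perp\pm e_\perp).$$

Put $J=h(b_1+e_1)-h(b_1-e_1)$. Then $G'(b_1)=(\chi_-^2-\chi_+^2)J$. The function $G$ attains its minimum within distance $|e_1|$ of $b_1$. On that interval,

$$G''\ge2(\chi_+^2+\chi_-^2)(1+|b_1|+3|e_1|)^{-3/2}.$$

Minimizing the resulting quadratic lower bound on $G$ gives

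$$G(b_1)-\min G\le\tfrac12(\chi_+-\chi_-)^2J^2(1+|b_1|+3|e_1|)^{3/2}. \tag{4.3}$$

We integrate the factors on the right separately:

$$\int(\chi_+-\chi_-)^2db_\perp\le4\|e_\perp\|^2\!\int\|\nabla\chi_k\|^2,\qquad\int J^2(1+|b_1|+3|e_1|)^{3/2}db_1\le C(1+|e_1|)^{5/2}.$$

For the second bound, use $|J|\le4$ when $|b_1|\le2(1+|e_1|)$, and $|J|\le2|e_1|(|b_1|/2)^{-3/2}$ otherwise. Since $\mathbb E\|e\|^{9/2}<\infty$, the integral of the expectation of (4.3) tends to zero as $k\to\infty$.

Where $\|b_\perp\|+\|e_\perp\|\le k$, the function $G$ equals $G_0=L_{b_1+e_1}+L_{b_1-e_1}$, whose unique minimizer is $b_1$. Using (4.3) on the remaining set, we obtain from (4.2) that

$$\int\mathbb E\Big[\mathbf 1\{\|b_\perp\|+\|e_\perp\|\le k\}\big(G_0(d)-G_0(b_1)\big)\Big]db\longrightarrow0 .$$

The integrand is nonnegative and increases with $k$, so $d=b_1$ almost everywhere. The same argument applies to every coordinate.

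**Several outputs.** Now $w\in\mathbb R^{2n}$. For $z=(z_1,z_2)\in\mathbb R^n\times\mathbb R^n$, define

$$c(z)=\big(\|z_2\|^2z_1,\ \|z_1\|^2z_2\big).$$

Put $t=\operatorname{Tr}S$. The two rows of $e$ are conditionally independent, so for every $v\in\mathbb R^{2n}$,

$$\mathbb E[\|v+e\|^2\mid U]=\|v\|^2+2t,\qquad\mathbb E[c(v+e)\mid U]=c(v)+tv. \tag{4.4}$$

The second formula is the step that needs two outputs.

Let $s=2n+\frac12$ and $q=s+3$, and for $r\ge1$ put $\gamma(w)=(1+\|w\|^2/r^2)^{-s/2}$. Below, $C$ and $\kappa\in(0,1)$ are constants independent of $r$ and $w$. We have

$$\int\gamma=Cr^{2n},\qquad\|\nabla^j\gamma\|\le Cr^{-j}\gamma\ \ (j\le3),\qquad\gamma(w+z)\le(1+\|z\|/r)^s\gamma(w). \tag{4.5}$$

The moment assumption gives $\mathbb E\,t^{q/2}+\mathbb E\|e\|^q<\infty$. By (1.1), $\mathbb E\|\tilde w-w\|^q\le\mathbb E\|e\|^q$ for every $w$.

Consider the following loss, in which the weight is evaluated at the estimate $w+z$:

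$$L_w(z)=\gamma(w+z)\|z\|^2-2\nabla\gamma(w+z)^Tc(z).$$

We bound

$$I_r=\int\mathbb E\big[L_w(\tilde w-w)-L_w(e)\big]\,dw$$

from both sides. The integral converges absolutely, since $|L_w(z)|\le C\gamma(w)(r^2+r^{2-q}\|z\|^q)$.

*Upper bound.* For $\|z\|\le r$, (4.5) gives $\nabla^2L_w(z)=\gamma(w+z)[2I+O(\|z\|/r)]$. Hence $L_w$ is convex on the ball $\|z\|\le\kappa r$ if $\kappa$ is small.

Let $\bar L_w$ be the supremum of the tangent planes of $L_w$ at points of this ball. It is convex, agrees with $L_w$ on the ball, and satisfies $|\bar L_w(z)|\le C\gamma(w)r\|z\|$ outside it. Consequently

$$|L_w(z)-\bar L_w(z)|\le C\gamma(w)\,r^{2-q}\|z\|^q\quad\text{for all }z.$$

Apply (1.1) to $\bar L_w$, use the bounds on the $q$-th moments, and integrate over $w$. This gives

$$I_r\le Cr^{2n+2-q}=Cr^{-3/2}. \tag{4.6}$$

*Lower bound.* Put $v=\tilde w(U,b)-b$. By (4.1) and (4.4), $I_r=\int\mathbb E\,B\,db$, where

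$$B=\gamma(b+v)\|v\|^2-2\nabla\gamma(b+v)^Tc(v)-2t\big[\gamma(b)-\gamma(b+v)+\nabla\gamma(b+v)^Tv\big].$$

The bracket is a second-order Taylor remainder. Let $M=\|v\|+\sqrt t$. After decreasing $\kappa$ if necessary, (4.5) shows that

$$B\ge\tfrac12\gamma(b)\|v\|^2\quad\text{when }M\le\kappa r.$$

When $M>\kappa r$, we have instead, with $w=b-e$,

$$|B|\le Cr^2(M/r)^3\big(\gamma(b)+\gamma(b+v)\big)\le C\gamma(w)\,r^{2-q}(M+\|e\|)^q .$$

Use (4.1) in reverse on this part. At $b=w+e$ we have $\|v\|\le\|\tilde w-w\|+\|e\|$, so $\mathbb E(M+\|e\|)^q$ is bounded uniformly in $w$. This part therefore contributes at most $Cr^{-3/2}$ in absolute value. Together with (4.6),

$$\int\mathbb E\big[\mathbf 1\{M\le\kappa r\}\,\gamma(b)\|v\|^2\big]\,db\le Cr^{-3/2}.$$

As $r\to\infty$, the integrand increases to $\|v\|^2$. Hence $v=0$ almost everywhere. ∎

Since $3n+3\ge n+4$, Theorems 3.1 and 4.1 prove the classification stated in the introduction.

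## 5. Connections to existing work & Conclusions

The unit gradient step is known in statistics as the regression estimator that replaces the sample covariance by the population covariance. Tarpey et al. [16] showed that it beats least squares in noisy problems. Yuval and Rosset [18] showed that mixing an estimator of this type with least squares lowers the squared error, with a best weight that depends on the unknown task. No fixed nonzero weight on the gradient step can satisfy (1.1), because the resulting risk is unbounded in $W_1$. The weight in (2.1) depends on the data, and the trace term keeps the estimator exactly unbiased.

The closest uniform improvements are those of Brown [3], for an intercept, and Spiess [13], who lowers the variance of one coefficient without bias when there are at least three Gaussian controls. Both concern a preselected coefficient and squared error. Theorem 3.1 treats the whole weight vector and all convex losses with one estimator. James–Stein shrinkage, by comparison, does not even improve all quadratic losses [5]. The proof of Theorem 2.1 uses integration by parts in the manner of Stein [14], together with the classical fact that $\mathcal Tf$ is divergence free [11].

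With several outputs and $n\ge4$, one can apply Theorem 3.1 to each row. This improves every sum of convex losses of the individual rows. For $N\ge3n+3$, Theorem 4.1 shows that any such procedure must be worse for some task and some convex loss that couples two rows. Thus additional inputs make convex domination possible, while an additional output removes it.

Two limitations remain. First, the certified step size is very small. The results decide whether improvement is possible, and they do not establish a practically large gain. Second, the classification is incomplete for short prompts. We have not settled $n\le3$ with $n+1\le N\le n+3$, or $m\ge2$ and $n\ge4$ with $n+1\le N\le3n+2$. In those ranges least squares lacks the moments used in Section 4.

## 6. Appendix

### 6.1 Identities

Here $m=1$ and $\sigma=1$, the loss $L$ is regular and convex, and $\xi\sim\mathcal N(0,I_n)$. Identities 1 and 2 and the second part of Identity 6 assume Gaussian design.

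1. The density of $e$ is $p(z)\propto(1+\|z\|^2)^{-(N+1)/2}$. Given $e$, the matrix $Q$ is Wishart with $N+1$ degrees of freedom and scale $(I+ee^T)^{-1}$.

2. For $\psi=(1+\|z\|^2)p/(N-1)$, we have $\mathbb E[A\varphi_S(z)]=\mathcal T\psi(z)$.

3. For $\Phi(z)=\frac R2\log(R+\|w+z\|^2)$, we have $\mathcal T\Phi(z)\succeq(n-3)\,\omega(w+z)I$.

4. If $\psi$ is smooth and $\nabla^j\psi=O(\|z\|^{-n-j})$ for $j=0,1,2$, then for this $\Phi$,
$$\int\nabla L^T(\mathcal T\psi)\nabla\Phi=-\int\psi\operatorname{Tr}[\nabla^2L\;\mathcal T\Phi].$$

5. For fixed $z,v\in\mathbb R^n$ and $\tau>0$,
$$L(z+v)-L(z)-\nabla L(z)^Tv\le\frac K2\int_0^\tau\mathbb E\,\Delta L(z+\sqrt s\,\xi)\,ds .$$
This holds (a) with $K=2$ if $\tau\ge2\|v\|^2$, and (b) with $K=2^{n/2}\exp(\|v\|^2/\tau)$ for any $\tau$.

6. For positive integers $j$, $\mathbb E(\chi^2_k)^j\le(k+j-1)^j$. For $\alpha>0$, $\mathbb E(\operatorname{Tr}S)^\alpha<\infty$ if and only if $2\alpha<N-n+1$.

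### 6.2 Some Proofs

**Identities 1 and 2.** The joint density of $(Q,e)$ at $e=z$ is proportional to

$$(\det Q)^{(N-n)/2}\exp\big(-\tfrac12\operatorname{Tr}[Q(I+zz^T)]\big).$$

This is the stated Wishart kernel. Its integral over $Q$ is proportional to $V^{-(N+1)/2}$, where $V=1+\|z\|^2$. In particular, $\mathbb E[Q\mid e=z]=(N+1)(I-zz^T/V)$, so

$$\mathbb E[A\mid e=z]=-(n-1)I+\frac{N+1}{V}\big(\|z\|^2I-zz^T\big).$$

On the other hand, $\nabla\psi=-pz$ and $\nabla^2\psi=p\,[-I+(N+1)zz^T/V]$. Therefore $\mathcal T\psi=p\,\mathbb E[A\mid e=z]=\mathbb E[A\varphi_S(z)]$.

**Identity 3.** With $b=w+z$, differentiation gives

$$\mathcal T\Phi=\omega(b)\Big[\Big(n-1-\frac{2\|b\|^2}{R+\|b\|^2}\Big)I+\frac{2bb^T}{R+\|b\|^2}\Big]\succeq(n-3)\,\omega(b)I.$$

**Identity 4.** Subscripts denote derivatives, and repeated indices are summed. One integration by parts gives

$$\int(\psi_{kk}L_i\Phi_i-\psi_{ij}L_i\Phi_j)=-\int\psi_k(L_{ik}\Phi_i+L_i\Phi_{ik})+\int\psi_j(L_{ii}\Phi_j+L_i\Phi_{ij}).$$

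The terms containing $\nabla^2\Phi$ cancel, leaving $\int\nabla\psi^T(\mathcal TL)\nabla\Phi$. The columns of $\mathcal TL$ have zero divergence. A second integration by parts thus gives $-\int\psi\operatorname{Tr}[\mathcal TL\;\nabla^2\Phi]$, and this trace equals $\operatorname{Tr}[\nabla^2L\;\mathcal T\Phi]$. Since $\nabla^j\Phi=O(\|z\|^{-j})$ for $j=1,2$, all integrals converge absolutely, and the boundary terms at radius $r$ are $O(r^{-2})$.

**Identity 5.** The function $D(y)=L(z+y)-L(z)-\nabla L(z)^Ty$ is convex and nonnegative. Suppose a probability measure $\mu$ has mean $v$ and density at most $K\varphi_{\tau I}$. Jensen's inequality and the heat equation give

$$D(v)\le\int D\,d\mu\le K\,\mathbb E D(\sqrt\tau\,\xi)=\frac K2\int_0^\tau\mathbb E\,\Delta L(z+\sqrt s\,\xi)\,ds.$$

For (a), assume $v\ne0$ and first take $\tau=\frac\pi2\|v\|^2$. Let $\mu$ be $\mathcal N(0,\tau I)$ conditioned on $y^Tv>0$, which has mean $v$. Increasing $\tau$ only increases the final integral. For (b), take $\mu=\mathcal N(v,\frac\tau2I)$, whose density ratio to $\varphi_{\tau I}$ is largest at $y=2v$.

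**Identity 6.** Apply the arithmetic–geometric mean inequality to $\mathbb E(\chi_k^2)^j=\prod_{i=0}^{j-1}(k+2i)$. For the second statement, each diagonal entry of $S$ is distributed as $1/\chi^2_{N-n+1}$.

**Proof of Theorem 3.2.** We keep the form $g=\omega(\hat w)A\hat w$ and change the matrix $A$. As before, it suffices to treat $\sigma=1$ and regular $L$. Constants below do not depend on $w$, $L$ or $\eta$.

The map $X\mapsto(XX^T)^{-1}$ is a submersion at matrices of full rank. The law of $S$ therefore dominates a multiple $c_0\,dS$ of Lebesgue measure on some closed Frobenius ball $\mathcal B$ of positive definite matrices. Let $S_0$ and $\beta$ be its center and radius. Let $\theta(S)\in[0,1]$ be the density of $c_0\mathbf 1_{\mathcal B}\,dS$ with respect to the law of $S$. With $k=2+n(n+1)/2$, define

$$f(S)=(\beta^2-\|S-S_0\|_F^2)_+^k,\qquad A=2\theta(S)\big(\nabla f-\operatorname{Tr}[\nabla f]\,I\big),\qquad\psi=c_0\!\int f(S)\varphi_S\,dS .$$

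Since $\nabla_S\varphi_S=\frac12\nabla_z^2\varphi_S$, integration by parts in $S$ gives (2.3). Hence (2.4) holds.

Put $\omega_1(z)=(1+\|w+z\|^2)^{-1}$. As $\omega(w+z)\ge\min(R,1)\,\omega_1(z)$, Identity 3 gives a constant $c_1>0$ with

$$\mathbb E[\nabla L(e)^Tg]\le-c_1\int\psi\,\omega_1\,\Delta L. \tag{6.1}$$

It remains to bound the remainder $D$ from the proof of Theorem 3.1. It vanishes unless $A\ne0$, in which case $S$ lies inside $\mathcal B$ at some distance $d>0$ from the boundary. Put $\rho=2\eta\|A\|\le C\eta d^{k-1}$. We first show that, for small $\eta$,

$$\rho^2\varphi_{S+2u\rho^2I}\le C\eta^2\psi\qquad(0\le u\le1). \tag{6.2}$$

Let $r=d/(8\sqrt n)$, and take $\eta$ small enough that $\rho\le1$ and $2\rho^2\le r$ throughout $\mathcal B$. Every symmetric $S'$ within Frobenius distance $r$ of $S+2rI$ satisfies $S'\succeq S+2\rho^2I$ and $\|S'-S\|_F\le d/2$. Thus $\varphi_{S+2u\rho^2I}\le C\varphi_{S'}$ and $f(S')\ge(\beta d/2)^k$. Integrating over these $S'$ gives

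$$d^{\,k+n(n+1)/2}\,\varphi_{S+2u\rho^2I}\le C\psi.$$

The exponent equals $2k-2$, which proves (6.2).

Now apply Identity 5(b) with $\tau=\rho^2\omega(w+e)$. By (2.2), $\|\eta g\|^2/\tau\le R/4$, so

$$\mathbb E\,D\le C\,\mathbb E\Big[\exp(R/4)\,\rho^2\int_0^1\mathbf 1\{u\le\omega(w+e)\}\,\Delta L(z)\,du\Big],\qquad z=e+\rho\sqrt u\,\xi .$$

On the indicated event, $\|w+e\|\le\sqrt{R/u}$, and hence $1+\|w+z\|\le u^{-1/2}(1+\sqrt R)(1+\|\xi\|)$. The indicator is therefore at most

$$(1+\sqrt R)^4\,(1+\|\xi\|)^4\,\min\{1,\ \omega_1(z)^2/u^2\}.$$

The factor $\exp(R/4)(1+\sqrt R)^4$ has finite mean and is independent of the other variables. Also $(1+\|\xi\|)^4\varphi_I(\xi)\le C\varphi_{2I}(\xi)$. Given $S$ and $u$, the density of $z$ weighted by $(1+\|\xi\|)^4$ is thus at most $C\varphi_{S+2u\rho^2I}$. Using (6.2) and $\int_0^1\min\{1,\omega_1^2/u^2\}\,du\le2\omega_1$, we obtain

$$\mathbb E\,D\le C\eta^2\int\psi\,\omega_1\,\Delta L .$$

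Together with (6.1), this proves (1.1) for $\hat w+\eta g$ when $\eta$ is small. The inequality is strict for every non-affine regular loss. ∎
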